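# Matching Joint Training One Task at a Time: The Number of Stages With and Without Gradient Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are often trained on several tasks one after another, even when the goal is to minimize the average loss. Standard guarantees for such training give excess loss of order $K^{-2}$ after $K$ stages, and the matching lower bounds assume a constant schedule. We study what an arbitrary schedule can achieve when each stage runs gradient flow on one task and only the weights pass between stages. For a fixed number of linear regression tasks with condition number $\kappa$, the optimal excess loss of descent-only schedules is of order $(\kappa/K)^4$. The lower bound holds in two dimensions, even for schedules that know the tasks. Allowing stages of gradient ascent removes this barrier. For analytic strongly convex problems, a schedule fixed in advance reaches accuracy $\varepsilon$ in $\exp(O((\log\log(1/\varepsilon))^2))$ stages, whereas classical high-order splitting gives $\exp(O(\sqrt{\log(1/\varepsilon)}))$. The main tool is a product formula of order $p$ with $p^{O(\log p)}$ factors instead of exponentially many. As a consequence, plain cyclic SGD with predetermined signed step sizes solves inconsistent normalized least squares faster than any polynomial rate. Finally, for two tasks with a common covariance, predetermined descent-only schedules need exactly $\Theta(\log\kappa\,\log(1/\varepsilon))$ stages.

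## 1 Introduction

In continual learning, sequential federated learning and multi-stage training, a model visits one data source at a time. Changing the source is the expensive operation, and often only the weights are carried over. When the tasks have no common minimizer, every stage pulls the model away from the jointly trained solution. The designer controls only the *schedule*: which task comes next, and for how long.

How many stages does the best schedule need to match joint training? For a fixed number of tasks with a smooth strongly convex average, incremental gradient methods have excess loss of order $K^{-2}$ (Gürbüzbalaban et al., 2019; Safran and Shamir, 2020). Better task orders do not change this worst-case exponent (Rajput et al., 2022; Cha et al., 2023). It also appears when each visit consists of many local steps (Li and Lyu, 2025).

The non-asymptotic lower bounds in these works assume a constant step size. Safran and Shamir (2020, Remark 4) conjectured that non-constant step sizes cannot substantially improve on their bounds. Ahn et al. (2020, Remark 4) and Rajput et al. (2022, Appendix A.1) list variable schedules as an open direction, and recent sharpness results have the same restriction (J. Li, 2026).

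We answer the variable-schedule question in the regime where each visit runs gradient flow, so that the cost is the number of stages. The answer depends on whether a stage may run backward in time. Our contributions are the following.

- In Section 4.1, we prove matching bounds of order $(\kappa/K)^4$ for descent-only schedules. The lower bound covers all orders and durations, including randomized and instance-dependent ones.
- In Section 4.2, we show that quasi-polylogarithmically many stages suffice when ascent is allowed. We construct product formulas whose length is quasi-polynomial in their order. To our knowledge, all earlier constructions of arbitrary order have exponential length. The result extends to nonconvex analytic losses and to single-step SGD on normalized least squares.
- In Section 4.3, we determine the number of stages for two tasks that differ only in their labels. It is logarithmic in the accuracy, so the barrier of Section 4.1 requires a difference in covariance.

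**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $C$ denotes an absolute constant that may change between occurrences. We write $\|v\|_H^2=v^\top Hv$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Products of noncommuting factors are ordered from left to right.

## 2 Related Work

**Sequential and incremental training.** Evron et al. (2022) analyze continual linear regression on jointly realizable tasks. Cai and Diakonikolas (2024) treat tasks without a common minimizer and obtain polynomial rates. Reversing the order in alternate epochs is known to reduce bias (Rajput et al., 2022; Shaw and Whalley, 2025). For inconsistent linear systems, Kaczmarz's method approaches the least-squares solution as its relaxation parameter vanishes (Censor et al., 1983), while linearly convergent variants store an additional vector (Zouzias and Freris, 2013). Shugart and Altschuler (2025) use negative step sizes in min-max optimization. We use them to cancel the bias between tasks without additional state.

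**Splitting methods.** A schedule is a splitting method for the joint gradient flow; see Blanes et al. (2024) for a survey. Our descent-only upper bound uses the symmetric sweep of Strang (1968). Positive coefficients cannot give order above two (Sheng, 1989; Suzuki, 1991). This is related to obstructions to local controllability (Sussmann, 1983; Beauchard et al., 2024). Our lower bound uses an obstruction of that type, made quantitative for one instance and all schedules.

With negative coefficients, Yoshida (1990) and Suzuki (1991) reach order $p$ with $2^{\Theta(p)}$ factors. Optimizing the order gives $\exp(O(\sqrt{\log(1/\varepsilon)}))$ factors for accuracy $\varepsilon$ (Berry et al., 2007). Linear combinations of several runs do better (Low et al., 2019), but they are not a single training trajectory. Composing a high-order base method to reduce the number of order conditions has been used for specific orders (Blanes, 2001). We prove that the conditions for doubling the order always have bounded real solutions. The resulting recursion resembles the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006), but it is dimension-free and does not need to know the operators.

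**Schedules as filters.** When two sources share a covariance, their mismatch reaches the final iterate through a spectral filter that is linear in the source schedule. Li and Zou (2026) give this representation for SGD, and we use its continuous-time form. Cancelling moments by choosing switching times is classical in approximation theory (Hobby and Rice, 1965; Micchelli and Pinkus, 1977) and in dynamical decoupling (Uhrig, 2007).

## 3 Preliminaries

**Problem setup.** There are $n\ge2$ tasks with losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$. Joint training is gradient flow on $F=\frac1n\sum_i f_i$. When $F$ is strongly convex, $w^*$ denotes its minimizer and $\mathcal E(w)=F(w)-F(w^*)$ the excess loss. We consider two classes of losses.

**Assumption 1 (Linear regression).** Each $f_i$ is quadratic with Hessian $0\preceq H_i\preceq LI$, and $H=\frac1n\sum_iH_i\succeq\mu I$ with $\mu>0$. The gradients $g_i=\nabla f_i(w^*)$ satisfy $\|g_i\|\le G$. We write $\kappa=L/\mu$.

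**Assumption 2 (Analytic losses on a set $\Omega\subseteq\mathbb R^d$).** For each $w\in\Omega$, every $\nabla f_i$ extends holomorphically to $\{z\in\mathbb C^d:\|z-w\|<\rho\}$ and has norm at most $B$ there.

Real-analytic losses satisfy Assumption 2 on every compact set, for some $\rho$ and $B$. Examples include logistic regression and tanh networks with the squared loss.

**Training protocol.** Let $\varphi_i^t$ be the time-$t$ flow of $\dot w=-\nabla f_i(w)$, and let $\varphi_F^t$ be the joint flow. A *schedule* with $K$ stages is a list $(i_1,t_1),\dots,(i_K,t_K)$. It produces
$$w_k=\varphi_{i_k}^{t_k}(w_{k-1}),\qquad k=1,\dots,K,$$
and outputs $w_K$. A *forward* schedule has all $t_k\ge0$. A *signed* schedule may have $t_k<0$, which means gradient ascent for time $|t_k|$. A schedule is *oblivious* if it depends only on the numerical parameters of the problem class and on the target accuracy or stage budget.

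A stage can be approximated arbitrarily well by small gradient steps on the same task. Our upper bounds on the number of stages therefore also apply to discrete training with sufficiently small steps.

## 4 Main Results

### 4.1 Forward schedules

We first determine the optimal rate without ascent. The proofs are in Appendix A.

**Theorem 1 (An upper bound for forward schedules).** Suppose Assumption 1 holds, $\mathcal E(w_0)\le\Delta$, and $K\ge Cn\kappa\log(2+L\Delta/G^2)$. There is an oblivious forward schedule with at most $K$ stages such that
$$\mathcal E(w_K)\lesssim\frac{G^2}{L}\Big(\frac{n\kappa}{K}\Big)^4 .$$

**Theorem 2 (A lower bound for forward schedules).** Let $n\ge2$, $\kappa\ge4$ and $G>0$. There are tasks on $\mathbb R^2$ satisfying Assumption 1 and a point $w_0$ with $\mathcal E(w_0)=4G^2/L$ such that, for every $K$, every forward schedule with $K$ stages has
$$\mathcal E(w_K)\gtrsim\frac{G^2}{L}\Big(\frac{\kappa}{K+\kappa}\Big)^4 .$$

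**Interpretation.** For fixed $n$, and after the initial phase in Theorem 1, the bounds match in $K$, $G$, $L$ and $\mu$ without logarithmic factors. With the other parameters fixed, reaching distance $\varepsilon$ from $w^*$ takes $\Theta(\varepsilon^{-1/2})$ stages. The instance in Theorem 2 is chosen before the schedule, so neither randomization nor adaptivity helps. On that instance, every oscillation between tasks creates a drift of the same sign, and forward training cannot cancel these drifts against each other.

This leads to the next question.

> **Q:** *How much faster can sequential training be if some stages run backward?*

### 4.2 Signed schedules

Our answer rests on an algebraic result. The proofs for this subsection are in Appendices B and C.

**Theorem 3 (Product formulas of quasi-polynomial length).** Let $p\ge2$ be a power of two and $M_p=p^{\log_2p+26}$. There are $K\le nM_p$ indices $i_k\in\{1,\dots,n\}$ and real numbers $c_k$ with $|c_k|\le1/n$ such that the following holds. For all elements $X_1,\dots,X_n$ of a real associative unital algebra,
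$$\prod_{k=1}^{K}e^{hc_kX_{i_k}}=\exp\Big(\frac hn\sum_{i=1}^nX_i\Big)+O(h^p)$$
as formal power series in $h$.

**Interpretation.** The classical recursions gain two orders at the price of a constant factor in length. Ours passes from error $O(h^q)$ to error $O(h^{2q})$ at the price of a factor $O(q^2)$. Below degree $2q$, the errors of different copies of a formula do not interact. Their sum is determined by at most $q^2$ scalar moments of the positions and lengths of the copies, however complicated each error is. We cancel all these moments at once.

**Theorem 4 (An upper bound for signed schedules).**

(a) Let $F$ be $\mu$-strongly convex and $\|w_0-w^*\|\le D$. Suppose Assumption 2 holds on the closed ball of radius $D$ around $w^*$. For $0<\varepsilon\le D$, an oblivious signed schedule achieves $\|w_K-w^*\|\le\varepsilon$ with
$$K\le n\,\frac{B}{\rho\mu}\,\exp(C\log^2\ell),\qquad \ell=2+\log\frac{D+B/\mu}{\varepsilon}.$$

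(b) Let $F$ be possibly nonconvex. Suppose Assumption 2 holds on the $\rho$-neighborhood of the trajectory $\{\varphi_F^t(w_0):0\le t\le S\}$. For $0<\varepsilon\le\rho/2$, an oblivious signed schedule achieves $\|w_K-\varphi_F^S(w_0)\|\le\varepsilon$ with
$$K\le n\exp(C\log^2\ell),\qquad \ell=2+\frac{BS}{\rho}+\log\frac{\rho}{\varepsilon}.$$

Under Assumption 1, take $D\ge\max\{\|w_0-w^*\|,G/L\}$, $\rho=D$ and $B=3LD$. Part (a) then gives
$$K\le n\kappa\exp\Big(C\log^2\big(2+\log(\kappa D/\varepsilon)\big)\Big).\tag{1}$$

For a single example, a gradient flow stage is exactly one SGD step. This gives a result about the usual discrete algorithm.

**Corollary 5 (Cyclic SGD on least squares).** Let $f_i(w)=\frac12(\langle x_i,w\rangle-y_i)^2$ with $\|x_i\|=1$ and $\frac1n\sum_ix_ix_i^\top\succeq\mu I$. Suppose $\|w_0-w^*\|$ and all residuals $|\langle x_i,w^*\rangle-y_i|$ are at most $D$. For $0<\varepsilon\le D$, there are step sizes $\gamma_t\in(-1,1)$, depending only on $(n,\mu,D/\varepsilon)$, with the following property. The iteration $w\leftarrow w-\gamma_t\nabla f_{i}(w)$, run through the examples in a fixed cyclic order, ends within distance $\varepsilon$ of $w^*$ after at most
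$$\frac n\mu\exp\Big(C\log^2\big(2+\log\tfrac{D}{\mu\varepsilon}\big)\Big)\quad\text{epochs.}$$

**Interpretation.** No polynomial lower bound extends to signed schedules on these classes. In Corollary 5 the linear system may be inconsistent, and the method uses no averaging, momentum or stored gradients. The same step sizes work for every ordering of the data, so the corollary also covers single-shuffle SGD.

A logarithmic number of stages remains necessary, by the chain construction of Arjevani and Shamir (2015).

**Proposition 6 (A lower bound for signed schedules).** For $\kappa>4$ and $K\ge1$, there are two tasks satisfying Assumption 1 with condition parameter $\kappa$, and a point $w_0\neq w^*$, such that every signed schedule with $K$ stages has
$$\|w_K-w^*\|\ge\tfrac1{\sqrt2}\big(1-2/\sqrt\kappa\big)^K\|w_0-w^*\|.$$

### 4.3 Tasks with a shared covariance

The tasks in Theorem 2 have different Hessians. If only the labels differ, forward schedules already converge linearly. The proof is in Appendix D.

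**Theorem 7 (Shared covariance).** Consider all pairs of tasks
$$f_\pm(w)=\tfrac12\|w-w^*\mp\delta\|_H^2$$
with $\mu I\preceq H\preceq LI$, $\|\delta\|\le1$ and $\|w_0-w^*\|\le1$. There is an absolute constant $\varepsilon_0>0$ such that, for $\kappa\ge8$ and $0<\varepsilon\le\varepsilon_0$, the least number of stages of an oblivious forward schedule guaranteeing $\|w_K-w^*\|\le\varepsilon$ is
$$\Theta\big(\log\kappa\cdot\log(1/\varepsilon)\big).$$

**Interpretation.** Each dyadic band of eigenvalues costs $\Theta(\log(1/\varepsilon))$ switches. Compared with Theorem 2, sharing the covariance turns the dependence on both the accuracy and the condition number from polynomial into logarithmic.

## 5 Conclusion

For a fixed number of linear regression tasks, forward sequential training needs $\Theta(\varepsilon^{-1/2})$ stages to reach distance $\varepsilon$ from the joint solution. Two tasks with a common covariance need only $\Theta(\log\kappa\log(1/\varepsilon))$. With ascent stages, $(\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}$ stages suffice for general analytic losses.

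**Limitations.** For signed schedules, a gap remains between Proposition 6 and Theorem 4. We do not know whether product formulas of order $p$ can have length polynomial in $p$. The forward bounds do not match in $n$. The constants in Theorem 3 are far too large for practical use, and we assume exact gradients. Outside Corollary 5, we count stages rather than gradient evaluations. In particular, we do not settle the conjecture of Safran and Shamir for one gradient step per visit on general quadratics.

## Appendix A: Forward Schedule Analysis

### A.1 Proof of Theorem 1

A *sweep* of size $h$ visits tasks $1,\dots,n,n,\dots,1$, each for time $h/(2n)$. Write $v=w-w^*$.

**Lemma A.1 (One sweep).** If $0<h\le1/(4L)$, a sweep acts as $v\mapsto(I-hQ)v+b$, where $Q$ is symmetric and $\frac12H\preceq Q\preceq\frac32H$. Its fixed point $v_h$ satisfies
$$\|v_h\|_H\le\beta_h:=h^2L^{3/2}G.$$

*Proof.* Training on task $i$ for time $t$ multiplies the vector $(v,1)$ by $e^{-tA_i}$, where
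$$A_i=\begin{pmatrix}H_i&g_i\\0&0\end{pmatrix},\qquad A:=\frac1n\sum_iA_i=\begin{pmatrix}H&0\\0&0\end{pmatrix}.$$
Draw $r$ of the $2n$ positions of the sweep independently and uniformly, sort them, and let $j_1,\dots,j_r$ be their task labels. By the multinomial theorem, the matrix of the sweep is
$$\begin{pmatrix}P&b\\0&1\end{pmatrix}=\sum_{r\ge0}\frac{(-h)^r}{r!}\,\mathbb E[A_{j_1}\cdots A_{j_r}].$$
The expectation equals $A$ for $r=1$. It equals $A^2$ for $r=2$, because reflecting the positions preserves their labels and reverses their order. The block $P$ is symmetric, since it is a palindromic product of symmetric matrices.

Each of $j_1$ and $j_r$ is one of $r$ uniformly distributed labels, and $H_i^2\preceq LH_i$. Hence, for every vector $\xi$,
$$\max\big\{\mathbb E\|H_{j_1}\xi\|^2,\ \mathbb E\|H_{j_r}\xi\|^2\big\}\le rL\|\xi\|_H^2 .$$
By Cauchy–Schwarz,
$$|\xi^\top(P-I+hH)\xi|\le\sum_{r\ge2}\frac{h^r}{r!}\,rL^{r-1}\|\xi\|_H^2=h(e^{hL}-1)\|\xi\|_H^2\le\frac h2\|\xi\|_H^2 .$$
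This proves the claim for $Q=(I-P)/h$.

The upper right block of $A_{j_1}\cdots A_{j_r}$ is $H_{j_1}\cdots H_{j_{r-1}}g_{j_r}$, and the terms $r\le2$ contribute nothing to $b$. Therefore
$$|\xi^\top b|\le\sum_{r\ge3}\frac{h^r}{r!}\sqrt{rL}\,L^{r-2}G\,\|\xi\|_H\le\frac12h^3L^{3/2}G\,\|\xi\|_H .$$
Since $Qv_h=b/h$, we get $\frac12\|v_h\|_H^2\le v_h^\top b/h\le\frac12\beta_h\|v_h\|_H$. ∎

*Proof of Theorem 1.* A *phase* of size $h$ consists of $\lceil6/(h\mu)\rceil$ sweeps of size $h$. The matrix $I-hQ$ commutes with $Q$ and has eigenvalues in $[0,1-h\mu/2]$. A phase therefore contracts $\|v-v_h\|_Q$ by a factor $e^{-3}$, and $\|v-v_h\|_H$ by a factor $\sqrt3e^{-3}<1/8$. Its output $v'$ satisfies
$$\|v'\|_H\le\tfrac18\|v\|_H+\tfrac98\beta_h.\tag{2}$$

Set $h_j=2^{-j}/(4L)$, so that $\beta_{h_j}=4^{-j}G/(16\sqrt L)$. By (2), $O(\log(2+L\Delta/G^2))$ phases of size $h_0$ give $\|v\|_H\le3\beta_{h_0}$. They use at most $K/2$ stages if the constant in the theorem is large enough.

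Next run one phase of each size $h_1,\dots,h_J$. If $\|v\|_H\le3\beta_{h_{j-1}}=12\beta_{h_j}$ before phase $j$, then (2) gives $\|v'\|_H\le3\beta_{h_j}$ after it. Phase $j$ uses at most $50n\kappa2^j$ stages, so the remaining budget allows $2^J\asymp K/(n\kappa)$. Finally,
$$\mathcal E(w_K)=\tfrac12\|v\|_H^2\lesssim16^{-J}G^2/L .\qquad∎$$

### A.2 Proof of Theorem 2

**The instance.** Let $\lambda=L/2\ge2\mu$, $c=\frac12\sqrt{\lambda\mu}$ and $b=G/c$. Set $u_i=1$ for $\lfloor n/2\rfloor$ of the tasks and $u_i=-\lfloor n/2\rfloor/\lceil n/2\rceil$ for the others. Then $\sum_iu_i=0$ and $\frac12\le|u_i|\le1$. Define
$$f_i(x,y)=\frac\lambda2x^2+\frac\mu2(y-b)^2-u_i\,c\,xy .$$
Here $H=\operatorname{diag}(\lambda,\mu)$, $w^*=(0,b)$, $\frac12H\preceq H_i\preceq\frac32H$, and $\|g_i\|=|u_i|cb\le G$. Thus Assumption 1 holds. Take $w_0=(0,2b)$, so that $\mathcal E(w_0)=\mu b^2/2=4G^2/L$.

**A monotone quantity.** A forward schedule of total duration $S$ produces a solution of
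$$\dot x=-\lambda x+u(t)cy,\qquad\dot y=-\mu(y-b)+u(t)cx,$$
where $u$ is piecewise constant with at most $K$ pieces. In the cone $y>|x|$, put $r=\sqrt{y^2-x^2}$. The terms containing $u$ cancel in
$$r\dot r=y\dot y-x\dot x=-\mu r^2+\mu by+(\lambda-\mu)x^2 .$$
Since $y\ge r$ and $\lambda\ge2\mu$,
$$\dot r\ge-\mu(r-b)+\frac{\lambda x^2}{2r}.\tag{3}$$
So $e^{\mu t}(r-b)$ is nondecreasing, and it starts at $b$. The trajectory therefore never reaches the boundary of the cone, and $y\ge r>b$ throughout.

Let $\sigma=r(S)-b$, so that $\mathcal E(w_K)\ge\mu\sigma^2/2$. If $\sigma\ge b/e$, then $\mathcal E(w_K)\gtrsim G^2/L$ and we are done. Otherwise, monotonicity gives $S>1/\mu$, and $r-b\le e\sigma\le b$ on the interval $I=[S-1/\mu,S]$. Integrating (3) over $I$ yields
$$\sigma\ge\frac{\lambda}{4eb}\int_Ix^2\,dt.\tag{4}$$

**Oscillation is unavoidable.** Cut $I$ into at most $K+\kappa$ intervals of length at most $1/\lambda$ on which $u$ is constant. Consider one of them, of length $\tau$. Whenever $|x|\le G/(4\lambda)$,
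$$\operatorname{sign}(u)\,\dot x\ge cb/2-G/4=G/4 .$$
Hence $x$ passes through $[-G\tau/16,G\tau/16]$ at most once during this interval, and spends time at most $\tau/2$ there. The integral of $x^2$ over the interval is thus at least $G^2\tau^3/512$. The lengths sum to $1/\mu$, so convexity gives
$$\int_Ix^2\,dt\ge\frac{G^2}{512\,\mu^3(K+\kappa)^2}.$$
Substituting into (4), we obtain $\sigma\gtrsim\lambda cG/(\mu^3(K+\kappa)^2)$. Therefore
$$\mathcal E(w_K)\gtrsim\frac{\lambda^3G^2}{\mu^4(K+\kappa)^4}\asymp\frac{G^2}{L}\Big(\frac\kappa{K+\kappa}\Big)^4.\qquad∎$$

## Appendix B: Short Product Formulas

Fix an integer $q\ge2$ and set
$$N=10^8q,\qquad s_i=\frac iq,\qquad a_j=\frac{q+j-1}{2q}\qquad(1\le i,j\le q).$$
For $z\in\mathbb R^{q\times q}$ and integers $l\ge0$, $r\ge q$, define
$$\Phi_{l,r}(z)=\sum_{k=0}^{N-1}\Big(\frac kN\Big)^lN^{-r}+\sum_{i,j}\Big[s_i^l\big((a_j+z_{ij})^r-a_j^r\big)+(s_i+a_j+z_{ij})^l(-z_{ij})^r\Big],$$
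with the convention $0^0=1$.

### B.1 Cancelling the moments

**Lemma B.1 (Moment cancellation).** There is a real $z$ with $\max_{ij}|z_{ij}|\le1/(2q)$ such that $\Phi_{l,r}(z)=0$ for all $0\le l<q$ and $q\le r<2q$.

*Proof.* View $z$ and these values of $\Phi$ as vectors in $\mathbb R^{q^2}$ with the maximum norm. Since $r\ge2$, we can write
$$\Phi(z)=\Phi(0)+Jz+R(z),\qquad J_{(l,r),(i,j)}=s_i^l\cdot ra_j^{r-1},$$
where $R$ contains only terms of degree at least two. We bound the three parts.

*Constant term.* It is a sum of $N$ terms of size at most $N^{-q}$, so $\|\Phi(0)\|_\infty\le N^{1-q}$.

*Remainder.* If $\|z\|_\infty\le1/(2q)$, then $a_j+z_{ij}\in[0,1]$. The Taylor remainder of $(a_j+z_{ij})^r$ is then at most $\binom r2z_{ij}^2\le2q^2z_{ij}^2$ in absolute value. The last term in the bracket is at most $2^{q-1}z_{ij}^2$ in absolute value. Using $q\le2^{q-1}$,
$$\|R(z)\|_\infty\le q^2(2q^2+2^{q-1})\|z\|_\infty^2\le40^{q-1}\|z\|_\infty^2 .$$

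*Linear term.* We have $J=V\otimes U$, where $V_{l,i}=s_i^l$ and $U_{r,j}=r\cdot a_j^{r-q}\cdot a_j^{q-1}$. Row $i$ of $V^{-1}$ lists the coefficients of the Lagrange polynomial $\prod_{k\ne i}(x-s_k)/(s_i-s_k)$. Its $\ell_1$ norm is at most
$$\frac{(2q)^{q-1}}{(i-1)!\,(q-i)!}\le\frac{(4q)^{q-1}}{(q-1)!}\le(4e)^{q-1}.$$
The nodes $a_j\in[\frac12,1]$ have half the spacing, so the same computation gives $(8e)^{q-1}$ for the inverse of the Vandermonde matrix $(a_j^{r-q})$. The two diagonal factors of $U$ cost at most another $2^{q-1}$. Hence
$$\|J^{-1}\|_\infty\le(64e^2)^{q-1}\le500^{q-1}.$$

Let $\eta=10^{-5(q-1)}\le1/(2q)$. For $\|z\|_\infty\le\eta$,
$$\big\|J^{-1}(\Phi(0)+R(z))\big\|_\infty\le(500/N)^{q-1}+20000^{q-1}\eta^2\le\big(4^{1-q}+5^{1-q}\big)\eta\le\eta .$$
By Brouwer's theorem, the map $z\mapsto-J^{-1}(\Phi(0)+R(z))$ has a fixed point in this cube. That point is a zero of $\Phi$. ∎

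### B.2 Doubling the order

**Lemma B.2 (Order doubling).** Let $W(h)=e^{hX}+O(h^q)$ be a formal power series over a real associative unital algebra. With $z$ from Lemma B.1, define
$$\widetilde W(h)=\prod_{i=1}^q\Big[W(h/N)^{N/q}\prod_{j=1}^q\Big(W\big((a_j+z_{ij})h\big)\,W(-z_{ij}h)\,W(a_jh)^{-1}\Big)\Big].$$
Then $\widetilde W(h)=e^{hX}+O(h^{2q})$.

*Proof.* Write $W(h)=(1+E(h))e^{hX}$ with $E(h)=\sum_{r\ge q}h^rE_r$. For real $s$ and $a$, put
$$E_{s,a}:=e^{shX}E(ah)e^{-shX}=\sum_{l\ge0}\sum_{r\ge q}s^la^r\,\frac{h^{l+r}}{l!}\operatorname{ad}_X^lE_r,\tag{5}$$
where $\operatorname{ad}_XY=XY-YX$. Directly from the definitions,
$$e^{shX}W(ah)=(1+E_{s,a})\,e^{(s+a)hX},\qquad e^{(s+a)hX}W(ah)^{-1}=(1+E_{s,a})^{-1}e^{shX}.$$

Starting from $s=0$, use these identities to move the exponential through $\widetilde W$ from left to right. Each factor $W(h/N)$ increases $s$ by $1/N$. The triple indexed by $(i,j)$ starts and ends at $s=s_i$, and leaves behind
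$$(1+E_{s_i,\,a_j+z_{ij}})\,(1+E_{s_i+a_j+z_{ij},\,-z_{ij}})\,(1+E_{s_i,\,a_j})^{-1}.$$
At the end of the product, $s=1$. Every $E_{s,a}$ is $O(h^q)$, so any product of two of them is $O(h^{2q})$. Collecting the linear terms with (5) gives
$$\widetilde W(h)\,e^{-hX}=1+\sum_{l\ge0}\sum_{r\ge q}\Phi_{l,r}(z)\,\frac{h^{l+r}}{l!}\operatorname{ad}_X^lE_r+O(h^{2q}).$$
A term with $l+r<2q$ has $l<q$ and $r<2q$, so it vanishes by Lemma B.1. ∎

### B.3 Proof of Theorem 3

Let $X=\frac1n\sum_iX_i$ and start from $W(h)=\prod_{i=1}^ne^{hX_i/n}=e^{hX}+O(h^2)$. For $p=2^k$, apply Lemma B.2 successively with $q=2,4,\dots,p/2$.

The inverse of a product of exponentials is the reversed product with negated coefficients. Each application thus produces another product of exponentials of the $X_i$, with coefficients that do not depend on the algebra. All rescaling factors have absolute value at most one, so all coefficients remain at most $1/n$ in absolute value. Each application multiplies the length by $N+3q^2\le10^8q^2\le2^{27}q^2$. The final length is at most
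$$n\prod_{j=1}^{k-1}2^{27+2j}=n\,2^{(k-1)(k+27)}\le n\,2^{k(k+26)}=nM_p.\qquad∎$$

## Appendix C: Signed Schedule Analysis

### C.1 Proof of Theorem 4

A *block* of size $h$ runs the stages $(i_k,hc_k)$ of Theorem 3 in order. Let $\Psi_h$ be the resulting map.

**Lemma C.1 (One block).** Under Assumption 2, for $w\in\Omega$ and $0\le h\le\rho/(4BM_p)$,
$$\|\Psi_h(w)-\varphi_F^h(w)\|\le\rho\,2^{-p}.$$

*Proof.* Let $h_*=\rho/(2BM_p)$. For complex $h$ with $|h|<h_*$, define stage $k$ as the time-one map of $\dot z=-hc_k\nabla f_{i_k}(z)$. The whole path has length at most $B|h|\sum_k|c_k|\le\rho/2$, so it stays in the complex ball of Assumption 2. Thus $\Psi_h(w)$ is defined and holomorphic in $h$ on this disc. The same holds for $\varphi_F^h(w)$, and the difference of the two has norm at most $\rho$.

Consider the operators $X_i\psi=-\nabla f_i\cdot\nabla\psi$ on analytic functions near $w$. The Taylor series of $\psi\circ\varphi_i^t$ in $t$ is $e^{tX_i}\psi$. Iterating, the Taylor series of $\psi\circ\Psi_h$ in $h$ is $\big(\prod_ke^{hc_kX_{i_k}}\big)\psi$ (Hairer et al., 2006, Section III.5). Likewise, that of $\psi\circ\varphi_F^h$ is $\exp(\frac hn\sum_iX_i)\psi$.

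Apply Theorem 3 with $\psi$ equal to each coordinate function. The difference $\Psi_h(w)-\varphi_F^h(w)$ has a zero of order at least $p$ at $h=0$. By the Schwarz lemma, its norm is at most $\rho(|h|/h_*)^p$. ∎

In both parts below we use $M_p2^{-p}\lesssim2^{-p/2}$. We also use that $p\lesssim\ell$ and $\ell\ge2$ imply $\ell M_p^2\le\exp(C\log^2\ell)$.

*Proof of part (a).* Cauchy's estimate gives $\|\nabla^2F\|\le B/\rho$ on $\Omega$, so $\bar\kappa:=B/(\rho\mu)\ge1$. Take $h=\rho/(4BM_p)$. Then $\mu h=1/(4\bar\kappa M_p)$, and $1-e^{-\mu h}\ge1/(8\bar\kappa M_p)$. Since $\bar\kappa\rho=B/\mu$, there is a power of two $p\lesssim\ell$ with
$$\rho2^{-p}\le(1-e^{-\mu h})\,\varepsilon/2 .$$

The joint flow contracts the distance to $w^*$ by $e^{-\mu h}$. By Lemma C.1, whenever $\|w-w^*\|\le D$,
$$\|\Psi_h(w)-w^*\|\le e^{-\mu h}\|w-w^*\|+(1-e^{-\mu h})\,\varepsilon/2 .$$
The endpoints of successive blocks therefore stay in the ball, and after $m$ blocks the distance is at most $e^{-m\mu h}D+\varepsilon/2$. Take $m=\lceil4\bar\kappa M_p\log(2D/\varepsilon)\rceil$. The number of stages is at most $mnM_p\lesssim n\bar\kappa\ell M_p^2$. ∎

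*Proof of part (b).* Let $\tau=BS/\rho>0$, and use $m=\lceil4\tau M_p\rceil$ blocks of size $h=S/m$. Choose a power of two $p\lesssim\ell$ with $me^\tau\rho2^{-p}\le\varepsilon$.

Within distance $\rho$ of the reference trajectory, $\|\nabla^2F\|\le B/\rho$. By Grönwall's inequality, running the joint flow for time at most $h$ multiplies the deviation from that trajectory by at most $e^{\tau/m}$, provided the result is below $\rho$. By Lemma C.1 and induction, the deviation after $k\le m$ blocks is at most $ke^{k\tau/m}\rho2^{-p}\le\varepsilon<\rho$. The number of stages is at most $mnM_p\lesssim n\ell M_p^2$. ∎

### C.2 Proof of Corollary 5

Along the flow of $f_i$, the iterate moves parallel to $x_i$ and the residual is multiplied by $e^{-t}$. Hence, for every real $t$,
$$\varphi_i^t(w)=w-(1-e^{-t})\nabla f_i(w).$$
Assumption 1 holds with $L=1$ and $G=D$. Take the schedule behind (1). Its durations satisfy $|t_k|\le\rho/(4B)=1/12$. Assign one epoch to stage $k$, with step size $1-e^{-t_k}$ on example $i_k$ and zero on the other examples. This reproduces the schedule exactly, and (1) bounds the number of epochs. ∎

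### C.3 Proof of Proposition 6

Let $\theta=1-2/\sqrt\kappa$, $d=2K$ and $w_0=0$. Writing $w(k)$ for the coordinates of $w$, define
$$r_0(w)=w(1)-1,\qquad r_k(w)=w(k+1)-\theta w(k)\quad(1\le k<d).$$
Let $f_1=\sum_{k\text{ even}}r_k^2$ and $f_2=\sum_{k\text{ odd}}r_k^2$. Each task has a block-diagonal Hessian of norm at most $4$, and $H\succeq(1-\theta)^2I=(4/\kappa)I$. The minimizer is $w^*(k)=\theta^{k-1}$.

The span of the first $k$ coordinate vectors is invariant, in both time directions, under the flow of a task that does not contain $r_k$. Each task omits $r_k$ or $r_{k+1}$. So one stage adds at most one coordinate, and $w_K$ is supported on the first $K$ coordinates. Consequently,
$$\|w_K-w^*\|^2\ge\theta^{2K}\sum_{k=0}^{K-1}\theta^{2k}\ge\tfrac12\theta^{2K}\|w^*\|^2.\qquad∎$$

## Appendix D: Shared Covariance Analysis

Consider a forward schedule of total duration $S$. Let $u(s)\in\{\pm1\}$ be the task that is active at time $S-s$, and set $u(s)=0$ for $s>S$. Solving the linear flow gives
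$$w_K-w^*=e^{-SH}(w_0-w^*)+\phi(H)\delta,\qquad\phi(\lambda)=\int_0^\infty\lambda e^{-\lambda s}u(s)\,ds.\tag{6}$$

### D.1 Upper bound in Theorem 7

We use the theorem of Hobby and Rice (1965): for any $m$ integrable real functions on an interval, some $\{\pm1\}$-valued step function with at most $m$ sign changes is orthogonal to all of them.

Let $S=\mu^{-1}\log(2/\varepsilon)$, $p=\lceil\log_3(4/\varepsilon)\rceil$, and $\lambda_j=2^j\mu$ for $0\le j\le\lceil\log_2\kappa\rceil$. Choose $u$ on $[0,S]$ orthogonal to $s^ke^{-\lambda_js}$ for all $j$ and all $0\le k<p$. This uses $O(\log\kappa\log(1/\varepsilon))$ stages.

Every $\lambda\in[\mu,L]$ satisfies $|\lambda-\lambda_j|\le\lambda_j/3$ for some $j$. Expand $e^{-(\lambda-\lambda_j)s}$ in its power series. The first $p$ terms contribute nothing to $\phi(\lambda)$, so
$$|\phi(\lambda)|\le\lambda\sum_{k\ge p}\frac{|\lambda-\lambda_j|^k}{k!}\int_0^\infty s^ke^{-\lambda_js}ds\le\frac43\sum_{k\ge p}3^{-k}\le\frac\varepsilon2 .$$
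Both terms in (6) now have norm at most $\varepsilon/2$. ∎

### D.2 Lower bound in Theorem 7

Suppose a schedule guarantees error $\varepsilon$. Apply (6) to one-dimensional instances, first with $\delta=0$ and then with $w_0=w^*$. This gives
$$S\ge\mu^{-1}\log(1/\varepsilon),\qquad|\phi(\lambda)|\le\varepsilon\quad\text{for all }\lambda\in[\mu,L].\tag{7}$$

**A localized polynomial.** For odd $m\ge100$, let $T_m$ be the Chebyshev polynomial of degree $m$, and set
$$Q(\xi)=(1-\xi^2)^m\Big(\frac{T_m(\xi)}{m\xi}\Big)^2 .$$
This is a polynomial because $T_m$ is odd. On $[-1,1]$ we have $|T_m(\xi)|=|\sin(m\arcsin\xi)|$. Hence $0\le Q(\xi)\le(m\xi)^{-2}$ there, and $Q(\xi)\ge1/2$ for $|\xi|\le1/(2m)$. It follows that
$$\int_{|\xi|\le8/m}Q\ge\frac1{2m},\qquad\int_{8/m\le|\xi|\le1}Q\le\frac1{4m}.\tag{8}$$
Moreover, $Q(2z-1)=\sum_{k=m}^{4m-2}q_kz^k$ with $\sum_k|q_k|\le C^m$, since the coefficients of $T_m$ have absolute sum at most $3^m$.

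If $\varepsilon_0$ is small enough, we can choose an odd $m\asymp\log(1/\varepsilon)$ such that $100\le m\le\log(1/\varepsilon)$ and $2C^m\varepsilon<1/(4m)$.

**Every short window contains a switch.** Fix $\theta\in[\mu/m,L/(4m)]$. Substitute $\xi=2e^{-\theta s}-1$ and write $U(\xi)=u(s)$. For $m\le k\le4m-2$, the number $(k+1)\theta$ lies in $[\mu,L]$. By (7),
$$\Big|\int_{-1}^1UQ\,d\xi\Big|=2\,\Big|\sum_kq_k\frac{\phi((k+1)\theta)}{k+1}\Big|\le2C^m\varepsilon<\frac1{4m}.$$
By (8) and $|U|\le1$, the function $U$ cannot be identically $1$ or identically $-1$ on $|\xi|\le8/m$. The corresponding values of $s$ lie in the window
$$I_\theta=\frac{\log2}{\theta}\Big[1-\frac{13}m,\ 1+\frac{13}m\Big]\subseteq[0,m/\mu]\subseteq[0,S].$$
Thus every $I_\theta$ contains a task switch.

Finally, let $\theta$ run through a geometric progression with ratio $1+40/m$. The resulting windows are disjoint. The endpoints of the permitted range of $\theta$ have ratio $\kappa/4\ge2$, so there are $\Omega(m\log\kappa)$ windows. Therefore $K\gtrsim\log\kappa\,\log(1/\varepsilon)$. ∎
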